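# WHAT A RESIDUAL STREAM MUST HOLD: PEBBLING AND AN EXACT WIDTH LAW FOR STREAMS AND NONLINEAR BRANCHES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hyper-Connections widen the residual state, and ResLorB lets each block read that state through a nonlinear low-rank branch. Could more layers or larger feed-forward networks replace either design? We study this question for exact computation on real-valued tokens. To every directed acyclic graph we attach an explicit causal softmax network with scalar tokens and scalar output. We prove that the width and depth needed to compute its function are exactly the cost and length of a pebble game on the graph, provided the context length $n$ is at least cubic in the number of heads and the size of the target, times a factor linear in the width. The competing decoder may use arbitrary piecewise smooth feed-forward maps. It follows that streams and branch rank add. For $d\ge r+2$, there is an unnormalized network with $m$ static streams of width $d$ and rank-$r$ SwiGLU branches ($2r$ hidden units, with biases) that a standard Transformer of width $md+r$ reproduces with the same number of heads, while every narrower decoder needs $\Omega(n^{1/3})$ heads in total. For each fixed smooth architecture below these thresholds, the squared error is at least inverse polynomial in the size of the weights.

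## 1 INTRODUCTION

Recent Transformer designs improve language models by changing the residual stream. Hyper-Connections (HC) and mHC keep several streams in parallel (Zhu et al., 2025a; Xie et al., 2025), and Frac-Connections (FC) mix fractions of one stream (Zhu et al., 2025b). ResLorB (Anonymous, 2026) adds a nonlinear low-rank branch to the input of each block without writing it to the stream. In experiments, this branch improves on FC and on direct injection into the stream, and its gain persists on top of mHC.

The existing analysis does not distinguish these designs. The theorem accompanying ResLorB compares it with one linear attention layer that has no feed-forward network (FFN), and an ordinary preceding FFN would supply the same advantage. A convincing separation must allow the competitor FFNs and extra depth. Such a competitor can encode its state nonlinearly, superpose intermediate results, or discard them and recompute them later. Counting input dimensions is of little help, because all streams start as copies of one embedding.

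In this work, we determine exactly what these strategies achieve on a family of targets indexed by graphs. Any decoder that computes such a target exactly, with few heads relative to the context length, must play a pebble game. Each intermediate result that it keeps occupies one coordinate. Each additional feature that a head reads occupies another, unless a pre-block branch supplies it. Streams provide the first kind of space and branches provide the second.

Our contributions are the following:

1. **A pebbling theorem.** For every graph, we characterize the widths and depths at which its attention network can be computed exactly on sufficiently long contexts (Theorem 1). The lower bound places no limit on FFN size, weights or precision.
2. **An additive width law.** With static mixing, $m$ streams of width $d\ge r+2$ and SwiGLU branches of rank $r$ are worth exactly $md+r$ coordinates in the worst case. Removing one coordinate raises the required number of heads from a constant to $\Omega(n^{1/3})$ (Theorem 2). The case $m=1$, $r=0$ is a strict width hierarchy for ordinary Transformers that holds against polynomial depth.
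3. **Extensions.** We give a risk lower bound for fixed smooth architectures with bounded weights (Theorem 3), and show that computing the least width is PSPACE-hard (Corollary 4).

## 2 RELATED WORK

**Residual Designs and Nonlinear Reads.** Sun et al. (2025) study FFNs as feature maps for linear attention, in the setting later used for ResLorB. Karbevski (2026) proposes nonlinear queries. He argues informally that features read by attention must occupy stream dimensions, and bounds the affine hull of the query, key and value image. We prove a statement of this kind for the function computed by a whole network.

**Transformer Lower Bounds.** Sanford et al. (2023) and Amsel et al. (2024) prove width and rank separations for one attention layer. Chen et al. (2024) treat decoders of bounded precision and constant or very slowly growing depth. Dooley et al. (2026) bound the VC dimension of real-valued Transformers of fixed architecture, and Saha et al. (2026) bound the arithmetic cost of evaluating a Transformer. For ReLU networks, depth can largely replace width (Vardi et al., 2022). We know of no earlier exact width threshold for softmax decoders that survives polynomial depth and unrestricted FFNs.

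**Identifiability and Transcendence.** Konda (2026) identifies LLaMA-style decoders from their functions by treating attention exponentials as coordinates on a torus. The decoders compared there share their stream width and depth and have SwiGLU FFNs. Marcotte & Bruna (2026) apply the Ax–Schanuel theorem (Ax, 1971) to interpolation by attention. Arbitrary FFNs can create relations among the exponentials. We control these relations by iterating a valuation argument in the style of Bieri & Groves (1984).

**Pebbling.** We use Cook's (1974) path argument for pyramids, and the idea of Dwork et al. (2005) of extracting a pebbling from a computation after the fact. Their reduction assumes a random oracle. For tree evaluation over finite alphabets, algebraic algorithms beat pebbling (Cook & Mertz, 2024). Our theorem shows that real softmax attention enforces pebbling without an oracle.

## 3 PRELIMINARIES

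### 3.1 Decoders

The input consists of context tokens $\theta=(\theta_1,\dots,\theta_n)\in\mathbb R^n$ and a last token $x\in\mathbb R$. A map is *piecewise smooth* if at every point it agrees with a member of a fixed finite list of globally defined $C^\infty$ maps. Examples include ReLU and SwiGLU networks of any size, and top-$k$ mixtures of experts.

A *decoder of width $D$*, with $L$ layers and $M\ge L$ heads in total, computes states of the last token

$$s_0=\psi_0(x),\qquad s_l=\psi_l\big(s_{l-1},(o_h)_{h\text{ in layer }l}\big)\in\mathbb R^D,$$

and outputs the first coordinate of $s_L$. A head $h$ in layer $l$ has a nonempty mask $A_h\subseteq\{1,\dots,n+1\}$ and returns

$$o_h=\sum_{a\in A_h}\alpha_{ha}v_{ha}\in\mathbb R^D,\qquad \alpha_{ha}=\operatorname{softmax}_{a\in A_h}\big(\langle u_h,k_{ha}\rangle+\beta_{ha}\big).\tag{1}$$

We assume only the following.

- The maps $\psi_l$ are piecewise smooth.
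- The quantities $k_{ha},\beta_{ha},v_{ha}$ are piecewise smooth functions of $\theta$ for $a\le n$, and of $s_{l-1}$ for $a=n+1$.
- The query $u_h$, of any dimension, is obtained from $s_{l-1}$ by finitely many affine maps, products and normalizations $w\mapsto w/\sqrt{\|w\|^2+\varepsilon}$ with $\varepsilon>0$.

Everything may depend on $n$. The model covers causal Transformers with Pre-Norm, Sandwich-Norm, query-key normalization, and rotary or additive positions. It also allows the context to be preprocessed at unlimited width.

### 3.2 Hyper-Connections and Low-Rank Branches

With streams $\mathbf S\in\mathbb R^{m\times d}$, an HC block $\mathcal F$ with a ResLorB branch computes

$$w=H^{pre}\mathbf S,\qquad \mathbf S\leftarrow H^{res}\mathbf S+(H^{post})^\top\mathcal F\big(w+W^2\sigma(W^1w)\big).\tag{2}$$

The matrices $H$ are *static* if they are constant and *dynamic* if they depend on $\mathbf S$. Plain ResLorB is the case $m=1$. By the *rank* of a branch we mean $\operatorname{rank}W^2$, which is at most its number of hidden units. We allow biases.

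Each design in Table 1 is a decoder. Its state holds the streams, the dynamic entries of the next $H^{pre}$, and the next branch output in a basis of the range of $W^2$.

Table 1: Width of residual designs as decoders.

| Design | Width $D$ |
|---|---|
| Standard, including direct injection and post-block branches | $d$ |
| Dynamic FC with $k$ fractions | $d+k^2$ |
| Static HC with $m$ streams | $md$ |
| Dynamic HC or mHC with $m$ streams | $md+m$ |
| Any of these with rank-$r$ pre-block branches | add $r$ |

## 4 OUR RESULTS

### 4.1 From Attention Graphs to Pebble Games

**The target.** Let $G$ have nodes $0,\dots,T$, with $T\ge1$. Each node $t\ge1$ has a nonempty parent set $\operatorname{pa}(t)\subseteq\{0,\dots,t-1\}$ with a distinguished first parent $p(t)$. Fix $r\ge0$ and constants $\lambda_{t,0},\dots,\lambda_{t,r},\tau_t\in(0,\frac12]$ that are jointly linearly independent over $\mathbb Q$. For example, use $1/(2\sqrt p)$ for distinct primes $p$.

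At each position, let $z_0$ be the token. For $t=1,\dots,T$, define

$$y_{t,0}=z_{p(t)}+\operatorname{SiLU}(-\lambda_{t,0}z_{p(t)}),\qquad y_{t,b}=\operatorname{SiLU}(-\lambda_{t,b}\,y_{t,0})\quad(1\le b\le r),$$

$$q_t=\big(y_{t,0},\dots,y_{t,r},(z_p)_{p\in\operatorname{pa}(t)\setminus\{p(t)\}}\big),$$

$$z_t^{(i)}=y_{t,0}^{(i)}+\sum_{a\le i}\operatorname{softmax}_{a\le i}\big(\tau_t\langle q_t^{(i)},q_t^{(a)}\rangle\big)\,y_{t,0}^{(a)}.\tag{3}$$

Here $\operatorname{SiLU}(u)=u/(1+e^{-u})$. Superscripts denote positions and are omitted at the last position. We call the $z_t$ and $y_{t,b}$ the *variables*. Since $|\operatorname{SiLU}'|<1.2$, the map $z_{p(t)}\mapsto y_{t,0}$ is a diffeomorphism of $\mathbb R$.

The target is $F_{G,r}(\theta,x)=z_T$, and its *size* is $S=\sum_t\dim q_t$. The risk of a decoder $f$ is

$$R(f)=\mathbb E\big[(f-F_{G,r})^2\big],\qquad(\theta,x)\sim\operatorname{Unif}[-1,1]^{n+1}.$$

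**The game.** An $L$-step *pebbling* starts from $P_0=\{0\}$. Step $l$ chooses $N_l\subseteq\{1,\dots,T\}$ with $\operatorname{pa}(N_l)\subseteq P_{l-1}$, and then keeps a set $P_l\subseteq P_{l-1}\cup N_l$. It must end with $T\in P_L$. Nodes other than $0$ may be recomputed any number of times.

Let $\mu(N)$ be the number of distinct variables among the coordinates of the $q_t$ with $t\in N$. The *cost* of the pebbling is

$$\max_l\ \big(|P_{l-1}\setminus\operatorname{pa}(N_l)|+\mu(N_l)\big).\tag{4}$$

In particular, a step that computes one node costs $|P_{l-1}|+r$.

### 4.2 Theoretical Analysis

**Theorem 1.** *Let $n\ge40D(M+S)^3$. If a decoder of width $D$ with $L$ layers and $M$ heads has zero risk for $F_{G,r}$, then $G$ has an $L$-step pebbling of cost at most $D$. Conversely, for every $n$, such a pebbling gives a zero-risk decoder of width $D$ with $L$ layers and at most $LD$ heads.*

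The proof is in Appendix B. Differentiating a target head with respect to the context reveals $n$ exponentials. The decoder's FFNs, however large, contribute only $O(MD)$ algebraically independent functions to the relevant identity. This is too few to produce those exponentials unless some layer holds the features that the head reads. We then project the gradients of the decoder's states onto one coordinate per node, and read off a pebbling.

The *pyramid* of base $W$ has node $0$ and the integer intervals $[a,b]\subseteq[1,W]$. Each base node $[a,a]$ has parent $0$. For $a<b$, the node $[a,b]$ has first parent $[a,b-1]$ and second parent $[a+1,b]$. The output node is $[1,W]$.

**Theorem 2.** *Let $m\ge1$, $r\ge0$, $d\ge r+2$ and $W=md$, and let $G$ be the pyramid of base $W$.*

*(a) One unnormalized static network (2), with $m$ streams of width $d$ and $W(W+1)/2$ nonzero heads, computes $F_{G,r}$ for every $n$. Its branches have rank at most $r$ and $2r$ SwiGLU units with biases. An unnormalized standard Transformer of width $md+r$ does the same with as many heads.*

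*(b) Every zero-risk decoder of width $D<md+r$ satisfies*

$$M>\Big(\frac{n}{80W}\Big)^{1/3}-W^3.$$

Parts (a) and (b) are proved in Appendices A and C. By Table 1, no static network with these $m,d,r$ needs more than $md+r$ coordinates, so the law is exact.

The theorem also compares the designs directly. Unless it has $\Omega(n^{1/3})$ heads, none of the following computes the target:

- a static network with parameters $m',d',r'$ satisfying $m'd'+r'<md+r$;
- dynamic HC or mHC with the same streams and no branch, if $r>m$;
- for $m=1$, a width-$d$ network with direct injection or post-block branches of any size, if $r\ge1$;
- for $m=1$, width-$d$ dynamic FC with $k$ fractions, if $r>k^2$.

Some bound on the number of heads is necessary. With $O(nS)$ heads, a decoder can fetch key coordinates and values one at a time and accumulate a logit, a numerator and a denominator. This takes width $W+3$ for every $r$. For fixed $W$ and $r\ge4$, the least number of heads at width $W+r-1$ therefore lies between $\Omega(n^{1/3})$ and $O(n)$.

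### 4.3 Extensions

A *smooth architecture* is a decoder whose maps are fixed finite compositions of trainable affine maps, products, SiLU, GELU, sigmoid, softmax, and normalizations with fixed $\varepsilon>0$.

**Theorem 3.** *Fix a smooth architecture with $n\ge40D(M+S)^3$, and suppose that $G$ has no $L$-step pebbling of cost at most $D$. There are $c,C>0$, depending on the architecture, the target and $n$, such that for all $B\ge1$,*

$$\inf_{\|\text{weights}\|_\infty\le B}R(f)\ge cB^{-C}.$$

**Corollary 4.** *Let $w(G,r)$ be the least width at which a number of heads independent of $n$ gives zero risk for every $n$. Then $w(G,r)$ is the least cost of a pebbling of $G$, and computing it is PSPACE-hard.*

Both proofs are in Appendix D.

## 5 CONCLUSIONS

For exact computation of our targets on long contexts, residual width behaves as pebbling space. Extra depth and arbitrary FFNs save only what recomputation saves in the game. Parallel streams add room for intermediate results, and a pre-block branch lets a head read features that take up no room in the stream. The two contributions add, which gives a precise sense in which multi-stream designs and ResLorB are complementary.

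# APPENDIX

## A PSEUDO-CODE AND PROOF OF THEOREM 2(a)

A SwiGLU unit $\operatorname{SiLU}(a^\top w+b)(c^\top w+b')$ is an arbitrary linear function when $a=0$, and a SiLU neuron when $c=0$. Take $H^{res}=I$, and let $H^{pre},H^{post}$ be coordinate vectors. Regard the $W$ stream entries as registers. A linear FFN block can add a multiple of any register to any other, or negate a register. Such blocks generate all permutations of the registers.

**Algorithm 1** The pyramid network, applied at every position

1. Embed the token $z_0$ as $z_0\mathbf 1\in\mathbb R^d$ and copy it to all streams.
2. For each node $t=[a,b]$, by increasing length and then increasing $a$:
   - Permute register $a$, and register $a+1$ if $a<b$, into coordinates $w_1,w_2$ of the first stream $w$.
   - With an FFN, add $\operatorname{SiLU}(-\lambda_{t,0}w_1)$ to $w_1$.
   - Apply an attention block whose branch outputs $\operatorname{SiLU}(-\lambda_{t,j}w_1)-w_{j+2}$ in coordinate $j+2$, for $1\le j\le r$. Its input contains $q_t$, and its head adds the sum in (3) to $w_1$.
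   - Undo the permutation.
3. Output register $1$.

When $[a,b]$ is processed, register $a$ holds its first parent, which no later node needs from that register. If $a<b$, register $a+1$ holds its second parent. Afterwards, register $a$ holds $z_{[a,b]}$. The other registers are unchanged, because the branch is not written to the stream. Hence the output is $F_{G,r}$.

A standard Transformer runs the same program with $r$ extra registers, which an FFN overwrites with $y_{t,1},\dots,y_{t,r}$ before each head. ∎

## B PROOF OF THEOREM 1

We first fix the algebraic setting and establish four lemmas.

Let $\Bbbk$ be a field containing $\mathbb R$. Theorem 1 needs only $\Bbbk=\mathbb R$, and Appendix D uses the general case. Put

$$\mathbb K=\operatorname{Frac}\Bbbk[[\theta]],\qquad\mathbb F=\mathbb K((x)).$$

We replace smooth functions by their Taylor series at the origin, which lie in $\Bbbk[[\theta,x]]\subset\mathbb F$. Write

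$$\nabla=(\partial_{\theta_1},\dots,\partial_{\theta_n},\partial_x),\qquad u^\circ=u-u|_{x=0}.$$

**Lemma 5** (Ax, 1971, Theorem 3, for power series). *Let $C$ be a field of characteristic zero, and let $g_1,\dots,g_\rho\in xC[[x]]$ be linearly independent over $\mathbb Q$, with $\rho\ge1$. Then*

$$\operatorname{trdeg}_C\,C(g_1,\dots,g_\rho,e^{g_1},\dots,e^{g_\rho})\ge\rho+1.$$

The next lemma is the main tool. Linear relations among exponentials, over a field of small transcendence degree, force exponents to coincide modulo a small subspace.

**Lemma 6.** *Let $\mathbb K\subseteq K\subseteq\mathbb F$ be a field with $\operatorname{trdeg}_{\mathbb K}K\le c$. Let $\mathcal A,\mathcal B\subset K\cap x\mathbb K[[x]]$ be finite, and suppose that $e^g\in\operatorname{span}_K\{e^b:b\in\mathcal B\}$ for every $g\in\mathcal A$. For every integer $I\ge1$, there is a $\mathbb Q$-subspace $\Gamma$ of dimension at most $Ic$ such that at most $|\mathcal B|/I$ cosets of $\Gamma$ meet $\mathcal A$ but not $\mathcal B$.*

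*Proof.* Let $\Lambda=\operatorname{span}_{\mathbb Q}(\mathcal A\cup\mathcal B)$. For a subspace $\Gamma\subseteq\Lambda$, put $K_\Gamma=K(e^g:g\in\Gamma)$. Write $|X/\Gamma|$ for the number of cosets of $\Gamma$ that meet $X$.

We have $\operatorname{trdeg}_{\mathbb K}K_\Gamma\le c+\dim\Gamma$, and Lemma 5 gives $\operatorname{trdeg}_{\mathbb K}K_\Lambda\ge\dim\Lambda$. Thus $K_\Lambda/K_\Gamma$ has a transcendence basis $e^{g_1},\dots,e^{g_p}$ with

$$p\ge\dim\Lambda-\dim\Gamma-c.$$

Assign $\mathbb Q$-independent real weights to this basis. Take the resulting monomial valuation, trivial on $K_\Gamma$, and extend it to a real valuation $v$ of the algebraic extension $K_\Lambda$. The map $g\mapsto v(e^g)$ on $\Lambda$ is $\mathbb Q$-linear of rank at least $p$. Its kernel $\Gamma'$ therefore contains $\Gamma$ and has dimension at most $\dim\Gamma+c$.

Exponentials from different cosets of $\Gamma'$ have different valuations, so they are linearly independent over $K_\Gamma$. On the other hand, the $K_\Gamma$-span of all $e^g$ with $g\in\mathcal A\cup\mathcal B$ has dimension at most $|\mathcal B/\Gamma|$. Hence

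$$|(\mathcal A\cup\mathcal B)/\Gamma'|\le|\mathcal B/\Gamma|.$$

Start from $\Gamma_0=0$ and set $\Gamma_i=\Gamma_{i-1}'$. At most $|\mathcal B/\Gamma_{i-1}|-|\mathcal B/\Gamma_i|$ cosets of $\Gamma_i$ meet $\mathcal A$ but not $\mathcal B$. These differences sum to at most $|\mathcal B|$, so some $i\le I$ works. ∎

The next two lemmas show that the target is nondegenerate.

**Lemma 7.** *For every $n\ge1$, the variables at the last position are algebraically independent over $\mathbb K$.*

*Proof.* First set $\theta=0$. All context variables vanish, so

$$z_t=y_{t,0}\Big(1+\frac{E_t}{n+E_t}\Big),\qquad E_t=e^{\tau_t\|q_t\|^2}.$$

Consider the $T(r+2)$ exponents $\lambda_{t,0}z_{p(t)}$, $\lambda_{t,b}y_{t,0}$ for $b\ge1$, and $\tau_t\|q_t\|^2$. They are analytic on $\mathbb R$ and vanish at $0$.

As $x\to+\infty$, induction on $t$ shows that $z_t/x$, $y_{t,0}/x$ and $\|q_t\|^2/x^2$ tend to positive integers. A rational linear relation among the exponents would hold on all of $\mathbb R$. Dividing it by $x^2$ shows that its $\tau$-terms have zero coefficients. Dividing by $x$ then does the same for its $\lambda$-terms. So the exponents are $\mathbb Q$-independent.

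The field generated over $\mathbb R$ by the $T(r+2)+1$ variables contains these exponents. It also contains their exponentials, by the display above and the identity $e^u=-1-u/\operatorname{SiLU}(-u)$. By Lemma 5, the variables at $\theta=0$ are algebraically independent over $\mathbb R$. They remain so over $\Bbbk$, since linear independence of real series survives extension of scalars.

Finally, suppose that there is a polynomial relation over $\mathbb K$. Clear denominators, and choose a $\theta$-monomial of least total degree occurring in its coefficients. Extracting this monomial gives a nontrivial relation over $\Bbbk$ at $\theta=0$, a contradiction. ∎

**Lemma 8.** *Fix $t\ge1$, and put $g_a=\tau_t\langle q_t^\circ,q_t^{(a)}\rangle$ for $a\le n$. Let $U\subseteq\mathbb F$ be a $\mathbb K$-subspace that contains $1$ and misses some coordinate of $q_t$. If $\Gamma\subset\mathbb F$ is a $\mathbb Q$-subspace of dimension $\gamma$, then $g_a\in U+\Gamma$ for at most $\gamma+2S$ indices $a$.*

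*Proof.* Put $\kappa=\dim q_t\le S$ and $\eta_a=\partial_{\theta_a}q_t^{(a)}\in\mathbb K^\kappa$. We claim that any $\kappa$ or fewer of $\eta_2,\dots,\eta_n$ are linearly independent.

Add them in increasing order of index. When $\eta_a$ is added, the fewer than $\kappa$ earlier vectors have entries in $\operatorname{Frac}\Bbbk[[\theta_1,\dots,\theta_{a-1}]]$, by causality. Some nonzero vector $c$ over this field annihilates them. Lemma 7 at position $a$ shows that $\langle c,q_t^{(a)}\rangle$ depends on $\theta_a$. Thus $\langle c,\eta_a\rangle\ne0$, which proves the claim.

Choose a $\mathbb K$-linear map $\phi:\mathbb F\to\mathbb K$ that vanishes on $U$ and satisfies $\ell:=\tau_t\phi(q_t)\ne0$. If $g_a\in U+\Gamma$, then $\langle\ell,q_t^{(a)}\rangle\in\phi(\Gamma)$. Differentiating gives

$$\sum_i\ell_i\nabla q_{t,i}^{(a)}\in\operatorname{span}_{\mathbb K}\big(\nabla\phi(\Gamma),\nabla\ell_1,\dots,\nabla\ell_\kappa\big).$$

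The space on the right has dimension at most $\gamma+\kappa$. The vector on the left has entry $\langle\ell,\eta_a\rangle$ in position $a$ and zeros after it. So the vectors with $\langle\ell,\eta_a\rangle\ne0$ are independent, and there are at most $\gamma+\kappa$ of them. By the claim, $\langle\ell,\eta_a\rangle=0$ for at most $\kappa$ indices, counting $a=1$. ∎

We now prove the theorem.

*Proof of Theorem 1.* **From a pebbling to a decoder.** Let $s_{l-1}$ hold the variables counted by (4) at step $l$. They determine $z_p$ smoothly for every $p\in P_{l-1}$, and they include $q_t$ for every $t\in N_l$. Use one head for each such $t$, or a dummy head if $N_l$ is empty, and let $\psi_l$ form the next state. Since $|N_l|\le\mu(N_l)\le D$, this proves the converse statement.

**Reduction to smooth maps.** Now suppose that $R(f)=0$. Choosing one listed smooth piece of each map gives finitely many smooth decoders $f_\sigma$. At each input, $f$ equals one of them. The closed sets $\{f_\sigma=F_{G,r}\}$ cover almost all of the cube, and hence all of it. Their interiors have dense union in the cube, so the origin lies in the closure of one interior. That $f_\sigma$ has the same Taylor series at the origin as $F_{G,r}$, and we replace $f$ by it.

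**Derivatives of a head.** Let $Z_h$ be the softmax denominator in (1), and put $\zeta_h=Z_h|_{x=0}/Z_h$. For $a\in A_h$ with $a\le n$,

$$\alpha_{ha}=\alpha_{ha}|_{x=0}\;\zeta_h\,e^{\langle u_h^\circ,k_{ha}\rangle}.\tag{5}$$

Define the $D\times(n+1)$ matrix

$$\delta_h=\sum_{a\in A_h,\ a\le n}\alpha_{ha}\Big[\nabla v_{ha}+(v_{ha}-o_h)\big(\langle u_h,\nabla k_{ha}\rangle+\nabla\beta_{ha}\big)\Big].\tag{6}$$

Its last column is zero. By the chain rule, the rows of $\nabla o_h-\delta_h$ are combinations of the rows of $\nabla s_{l-1}$. Taking row spans over $\mathbb F$, we obtain

$$\operatorname{span}\nabla s_l\subseteq\operatorname{span}\nabla s_{l-1}+\sum_{h\text{ in layer }l}\operatorname{span}\delta_h.\tag{7}$$

Let $\omega_t$ be the row vector (6) for head $t$ of the target, and put $\omega_0=\nabla x$. Then, for $t\ge1$,

$$\nabla z_t-\omega_t\in\operatorname{span}\nabla q_t=\operatorname{span}\{\nabla z_p:p\in\operatorname{pa}(t)\}.\tag{8}$$

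**What a layer holds.** Let $K_l$ be the field of elements of $\mathbb F$ that are algebraic over $\mathbb K(s_{l-1})$. It has transcendence degree at most $D$ over $\mathbb K$, and it contains all queries of layer $l$. Define

$$N_l=\{t\ge1:\text{every coordinate of }q_t\text{ lies in }K_l\}.$$

By Lemma 7, the corresponding $\mu(N_l)$ variables extend to a transcendence basis $b_l$ of $K_l/\mathbb K$.

Each entry of $s_{l-1}$ is algebraic over $\mathbb K(b_l)$, and each entry of $b_l$ is algebraic over $\mathbb K(s_{l-1})$. Clear denominators in their minimal polynomials, which are separable, and differentiate. Differentiating the coefficients, which lie in $\mathbb K$, contributes one extra vector per equation. We obtain a set $J_l\subset K_l^n\times\{0\}$ of at most $2D$ vectors such that

$$\operatorname{span}\nabla s_{l-1}+\operatorname{span}J_l=\operatorname{span}\nabla b_l+\operatorname{span}J_l.\tag{9}$$

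**A head cannot be replaced.** We claim that, for each $t\ge1$, the vector $\omega_t$ is not an $\mathbb F$-linear combination of:

- the vectors $\omega_{t'}$ with $t'\notin\{0,t\}$;
- the vectors in $J_1,\dots,J_L$;
- the rows of $\delta_h$, for heads $h$ in layers $l$ with $t\notin N_l$.

Suppose otherwise, and put $\bar M=M+S\ge2$. Let $K$ be the field generated by all $K_l$, all $q_{t'}$, the quantities $\zeta$ and $o$ of all decoder and target heads, and the coefficients of the combination. Then

$$\operatorname{trdeg}_{\mathbb K}K\le LD+S+M(D+1)+2T+(T+2LD+MD)\le6\bar MD.$$

By (5) and (6), entry $j\le n$ of $\omega_t$ is $\sum_{a\le n}C_{ja}e^{g_a}$, where $g_a$ is as in Lemma 8 and $C_{ja}\in K\cap\Bbbk[[\theta,x]]$. All variables vanish at the origin, so

$$C_{ja}(0)=\frac{1}{n+1}\,\partial_{\theta_j}y_{t,0}^{(a)}(0).$$

This matrix is triangular by causality. Its diagonal is positive by induction on $t$, because at the origin

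$$\partial_{\theta_a}y^{(a)}_{t,0}=(1-\lambda_{t,0}/2)\,\partial_{\theta_a}z^{(a)}_{p(t)},\qquad\partial_{\theta_a}z_t^{(a)}=(1+1/a)\,\partial_{\theta_a}y^{(a)}_{t,0}.$$

Hence $(C_{ja})$ is invertible over $K$. It follows that every $e^{g_a}$ lies in $\operatorname{span}_K\{e^b:b\in\mathcal B\}$, where $\mathcal B$ consists of $0$ and the exponents in (5) of the heads listed in the claim. We have $|\mathcal B|\le\bar Mn$.

Each element of $\mathcal B$ lies in one of at most $L+T\le\bar M$ subspaces: $\mathbb K$ itself, the spaces $\operatorname{span}_{\mathbb K}(1,q_{t'})$ with $t'\ne t$, and the fields $K_l$ with $t\notin N_l$. Each of these misses a coordinate of $q_t$. For the first two kinds, that coordinate is $y_{t,0}$, by Lemma 7.

Apply Lemma 6 with $\mathcal A=\{g_1,\dots,g_n\}$ and $I=2\bar M$. It gives a subspace $\Gamma$ of dimension $\gamma\le12\bar M^2D$.

The $g_a$ whose cosets miss $\mathcal B$ lie in a $\mathbb Q$-space of dimension at most $n/2+\gamma$. By Lemma 8 with $U=\mathbb K$, they account for at most $n/2+\gamma+2S$ indices. Every other $g_a$ lies in $U+\Gamma$ for one of the subspaces $U$ above. By Lemma 8, these account for at most $\bar M(\gamma+2S)$ indices. Therefore

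$$n\le2(\bar M+1)(\gamma+2S)\le3\bar M\cdot13\bar M^2D<40\bar M^3D.$$

This contradicts the hypothesis on $n$ and proves the claim.

**One coordinate per node.** All vectors in the claim have last entry zero. We can therefore choose a linear functional $\pi_t$ on $\mathbb F^{n+1}$ with $\pi_t(\omega_t)=1$ that vanishes on the listed vectors and on $\omega_0$. Let $\pi_0$ be the last coordinate, and put $\pi=(\pi_0,\dots,\pi_T)$.

The map $\pi$ sends the $\omega_t$ to the unit vectors and annihilates every $J_l$. For a head $h$ in layer $l$, it sends the rows of $\delta_h$ into $\operatorname{span}\{\pi\omega_t:t\in N_l\}$.

By (8), the vectors $e_t=\pi\nabla z_t$ form a basis of $\mathbb F^{T+1}$. Put $V_l=\pi(\operatorname{span}\nabla s_l)$. By (9), $V_{l-1}=\pi(\operatorname{span}\nabla b_l)$. The basis $b_l$ has at most $D$ entries, and $\mu(N_l)$ of them together contribute exactly $\operatorname{span}\{e_p:p\in\operatorname{pa}(N_l)\}$. Hence

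$$e_p\in V_{l-1}\ \text{ for }p\in\operatorname{pa}(N_l),\qquad\dim V_{l-1}\le D-\mu(N_l)+|\operatorname{pa}(N_l)|.\tag{10}$$

Combining this with (7), (8) and the definitions of $s_0$ and the output gives

$$V_l\subseteq V_{l-1}+\operatorname{span}\{e_t:t\in N_l\},\qquad V_0\subseteq\mathbb Fe_0,\qquad e_T\in V_L.\tag{11}$$

**Extracting the pebbling.** Say that $p$ is *used at time $j$* if $j\le L$ and $p\in\operatorname{pa}(N_j)$, or if $j=L+1$ and $p=T$. Let $P_l$ be the set of nodes $p$ that are used at some time $j>l$ with $p\notin N_{l+1}\cup\dots\cup N_{j-1}$. Directly from this definition,

$$\operatorname{pa}(N_l)\subseteq P_{l-1},\qquad P_l\subseteq P_{l-1}\cup N_l,\qquad T\in P_L.$$

Fix $l$. For $p\in P_l$, let $j(p)$ be the least such time $j$. By (10) and (11),

$$e_p\in V_{j(p)-1}\subseteq V_l+\operatorname{span}\{e_t:t\in N_{l+1}\cup\dots\cup N_{j(p)-1}\}.$$

Any $t\in P_l$ in this union has $j(t)<j(p)$. By induction on $j(p)$, the projection of $V_l$ onto the coordinates in $P_l$, taken in the basis $(e_t)$, is surjective. Thus $|P_l|\le\dim V_l$.

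For $l=0$, surjectivity gives $P_0\subseteq\{0\}$. Equality holds because the first nonempty $N_l$ has its parents in $P_0$. Finally, (10) gives

$$|P_{l-1}|-|\operatorname{pa}(N_l)|+\mu(N_l)\le D$$

for every $l$, which is the required bound on the cost. ∎

## C PROOF OF THEOREM 2(b)

We adapt Cook's argument to show that every pebbling of the pyramid costs at least $W+r$.

Call a path from a base node to $[1,W]$ *open* at time $l$ if it avoids $P_l$. All such paths are open at time $0$, and none is open at time $L$. Let $l$ be the first time at which none is open, and let $\Pi$ be open at time $l-1$. A non-base node of $\Pi$ cannot lie in $N_l$, since its predecessor on $\Pi$ would then lie in $P_{l-1}$. So the base node of $\Pi$ lies in $N_l$, and it is the only node of $\Pi$ in $P_l$.

Each of the $W-1$ edges of $\Pi$ enlarges an interval to some $[a,b]$ by adding an endpoint. The proper subintervals of $[a,b]$ that contain this endpoint form a *side path*, from a base node to the other parent of $[a,b]$. For each interval on this side path, $[a,b]$ is the smallest node of $\Pi$ containing it. The side paths are therefore disjoint from one another and from $\Pi$.

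A side path followed by the rest of $\Pi$ is not open at time $l$, so the side path meets $P_l$. It follows that either it meets $P_{l-1}$ or its base node lies in $N_l$. If $N_l$ contains $k\ge1$ base nodes, then

$$|P_{l-1}\setminus\{0\}|\ge W-k.$$

These base nodes contribute $k(r+1)$ variables to the cost of step $l$. Each $p\in P_{l-1}\setminus\{0\}$ contributes one more: $y_{t,0}$ if $p$ is the first parent of some $t\in N_l$, and $z_p$ otherwise. The cost is thus at least $W+kr\ge W+r$.

By Theorem 1, zero risk at width $D<W+r$ forces $n<40D(M+S)^3$. The result follows from $D<2W$ and $S\le(r+2)W(W+1)/2\le W^3$. ∎

## D PROOFS OF THE EXTENSIONS

### D.1 Proof of Theorem 3

Suppose that the bound fails. Then for each $k\ge2$ there is a decoder $f_k$ of the given architecture, with weights bounded by some $B_k\ge1$, such that $R(f_k)<b_k^{-k}$, where $b_k=kB_k$.

Call a real sequence *moderate* if it is $O(b_k^C)$ for some $C$, and *negligible* if it is $O(b_k^{-C})$ for every $C$. The negligible sequences form a proper ideal in the ring of moderate sequences. Let $\Bbbk$ be the quotient of this ring by a maximal ideal containing them. It is a field containing $\mathbb R$.

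**Derivatives are moderate.** Every derivative of each allowed operation grows at most polynomially. Hence each derivative of each intermediate quantity of $f_k$ is moderate, uniformly on the cube. The same holds for the Jacobians in the chain rule. The Taylor coefficients of $\zeta_h=\exp(-(\log Z_h)^\circ)$ are also moderate, because $\nabla\log Z_h$ is a softmax average of gradients of logits. All these quantities therefore define series in $\Bbbk[[\theta,x]]$.

**The error is negligible.** Fix an order $s$. Apply Taylor's theorem on $[-\rho,\rho]^{n+1}$, with $0<\rho\le1$, and use the equivalence of norms on polynomials of degree at most $s$. Every Taylor coefficient of $f_k-F_{G,r}$ of order at most $s$ is then bounded by

$$C_s\Big(\rho^{-s-(n+1)/2}\sqrt{R(f_k)}+\rho\,b_k^{C_s}\Big).$$

Taking $\rho=b_k^{-A}$, with $A$ arbitrarily large, shows that these coefficients are negligible. So the output series over $\Bbbk$ equals that of $F_{G,r}$.

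**The lower bound applies.** Apart from this equality, Appendix B uses only the following facts about the decoder: the context quantities do not depend on $x$, the state $s_0$ does not depend on $\theta$, identities (5)–(7) hold, and the queries are algebraic over the state.

Reduction to $\Bbbk$ commutes with sums, products, derivatives, restriction to $x=0$, and exponentials of series divisible by $x$. It therefore preserves the first three facts. It also preserves the fourth, since each normalization factor $\nu$ still satisfies $\nu^2(\|w\|^2+\varepsilon)=1$. Appendix B now gives an $L$-step pebbling of cost at most $D$, a contradiction. ∎

### D.2 Proof of Corollary 4

The first statement follows from Theorem 1 by taking $n$ large.

For hardness, we use two facts about the classical black pebble game on a graph $G'$ whose goal is not a source. Deciding whether a given number of pebbles suffices is PSPACE-complete when a pebble may slide from a parent to its child (Gilbert et al., 1980). Forbidding slides raises the required number by exactly one (van Emde Boas & van Leeuwen, 1979).

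Form $G$ by adding node $0$ as the parent of all sources of $G'$, and a last node $T$ whose parents are $0$ and the goal. Set $r=T+1$. Pebbling the nodes in order costs less than $2r$, so an optimal pebbling computes at most one node per step. Remove idle steps, and stop when $T$ is first reached.

Node $0$ must be kept throughout. Hence $w(G,r)=r+1+j$, where $j$ is the number of pebbles needed on $G'$ when any pebble may move to a node whose parents are pebbled. This number is at most the sliding number, and at least the non-sliding number minus one. It therefore equals the sliding number. ∎

## E LIMITATIONS AND FUTURE DIRECTIONS

First, our results concern worst-case representation on real-valued tokens, with the output read at the last input position. They do not address training, finite vocabularies or chain-of-thought tokens. The exponent in Theorem 3 is not explicit, and we do not prove a constant error gap that is uniform in the weights. The gap between $n^{1/3}$ and $n$ heads remains open.

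Second, the hard network has no normalization, uses unconstrained static HC matrices, and has SwiGLU branches with biases. ReLU branches are allowed in the competitor, but we prove no separation in their favor. Our rank-$r$ branch spends $r$ of its $2r$ units on cancelling stream coordinates. Measured by the number $h$ of hidden units, with $d\ge h+2$, the gain therefore lies between $\lfloor h/2\rfloor$ and $h$. If the branch has its own stream projection, as in the ResLorB+ variant, the direct projection can be set to zero and $r+2$ units suffice, so the gain is at least $h-2$. Whether the shared projection really loses a factor of two is a natural next question.
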